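# Generalized Vector Equilibrium Problems with Locally Chosen Pseudomonotone Scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized vector equilibrium problems for trifunctions on weakly compact convex subsets of Banach spaces, under convexity, semicontinuity and boundedness assumptions. We ask whether topological pseudomonotonicity may be supplied by different linear scalarizations at different places. If each member of a sequence of closed sets has its own pseudomonotone scalarization, solvability is guaranteed exactly when every topological ray meets some member in a noncompact set. If the weights of finitely many criteria are prescribed pointwise by a Baire class one function of one weakly continuous real parameter, solvability is guaranteed exactly when that function has a connected graph. A cubic lattice problem with $m$ criteria on a ball of radius $\rho$ is solvable under all bounded continuous pseudomonotone perturbations exactly when $\rho^2\le m+1$.

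**Key words:** Generalized vector equilibrium problems, Topological pseudomonotonicity, (SPM) and (GPM) classes, Topological rays, Darboux property

## 1. Introduction

Let $K$ be a nonempty weakly compact convex subset of a real Banach space $X$. Let $Y$ and $\mathcal Z$ be real Hausdorff topological vector spaces, and let $C\ne\mathcal Z$ be a closed convex cone in $\mathcal Z$ with nonempty interior. Given $D\subset Y$, $T:K\to2^D$ and $f:K\times D\times K\to\mathcal Z$, the problem (GVEP) concerns the relation
$$f(x,y,u)\notin-\operatorname{Int}C .$$
A point $x\in K$ is a *strong solution* if a single $y\in T(x)$ satisfies this relation for all $u\in K$. It is a *weak solution* if $y\in T(x)$ is allowed to depend on $u$.

Chiang, Chadli and Yao (2004) proved existence theorems for two classes of trifunctions, (SPM) and (GPM), modelled on the pseudomonotone operators of Brézis (1968) and Browder (1976). The conclusion in both definitions is an inequality for the order of $C$, so it constrains every criterion. Yet one criterion is enough to keep $f(x,y,u)$ out of $-\operatorname{Int}C$. This suggests a question. *Can the criteria share the task, with one scalarization being pseudomonotone in one part of $K$ and another elsewhere?*

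The earlier results known to us impose one condition throughout $K$. This may be a vector pseudomonotonicity or $(S)_+$ condition (Chadli et al., 2002; Chiang and Yao, 2004), or a closedness condition in the manner of Brézis et al. (1972), such as condition (v) in Theorem 3.1 of Chiang et al. (2004). See Chadli and Mahdioui (2012) and László (2017) for later variants, and Steck (2019) for a comparison of scalar notions. Strong solutions have also been obtained from one fixed linear scalarization (Konnov and Yao, 1997).

Section 2 contains the standing assumptions (A1)–(A3) and four lemmas. In Section 3, a scalarization is attached to each member of a sequence of closed sets, which need not cover $K$. We determine the sequences for which this guarantees a solution (Theorems 3.1 and 3.2). The answer does not depend on the cone.

In Section 4, the weights of finitely many criteria are attached to points, through a function of one weakly continuous real parameter. A connected graph is sufficient for existence, and for functions of Baire class one it is necessary (Theorems 4.1 and 4.2). Thus the weights may be discontinuous, but a single jump can destroy existence.

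Section 5 gives a sharp application, in which the closedness condition and the method of a fixed scalarization can both fail.

We borrow two topological ideas. One is the construction of a map without fixed points from a ray, due to Klee (1955); see also Okhezin (1995) and Dobrowolski and Marciszewski (1997). The other is the continuation principle of Browder (1960) and Mas-Colell (1974). Connected graphs were studied as a substitute for continuity in fixed point theory by Stallings (1959).

## 2. Preliminaries

Topological terms in $K$ refer to the norm unless the weak topology is named, and $\rightharpoonup$ denotes weak convergence. We write $\Delta_m$ for the probability simplex in $\mathbb R^m$, and $[s]_a^b=\min\{b,\max\{a,s\}\}$. A *weight* is a nonzero continuous linear functional on $\mathcal Z$ which is nonnegative on $C$. Every weight is positive on $\operatorname{Int}C$.

Let $G$ be the graph of $T$. Our standing assumptions are as follows.

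- **(A1)** $T$ is upper semicontinuous, with nonempty compact convex values.
- **(A2)** For $(x,y)\in G$, we have $f(x,y,x)=0$, and $\lambda f(x,y,\cdot)$ is convex for every weight $\lambda$.
- **(A3)** For $u\in K$ and $z\in\mathcal Z$, the set $\{(x,y)\in G:f(x,y,u)\in z-\operatorname{Int}C\}$ is open in $G$. For every weight $\lambda$, the function $\lambda f(\cdot,\cdot,u)$ is bounded above on $G$.

The first part of (A3) is $C$-upper semicontinuity. It makes each $\lambda f(\cdot,\cdot,u)$ upper semicontinuous on $G$.

Let $\varphi=\lambda f$. Call a net $(x_\alpha,y_\alpha)$ in $G$ a *test net at $x\in K$* if $x_\alpha\rightharpoonup x$ and $\liminf\varphi(x_\alpha,y_\alpha,x)\ge0$.

1. The function $\varphi$ is *of class (SPM) at $x$* if every test net at $x$ has a subnet along which $y_\alpha$ converges to some $y\in T(x)$ and
$$\limsup\varphi(x_\alpha,y_\alpha,u)\le\varphi(x,y,u)\quad\text{for all }u\in K.$$
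2. It is *of class (GPM) at $x$* if every test net at $x$ satisfies
$$\limsup\varphi(x_\alpha,y_\alpha,u)\le\max_{y\in T(x)}\varphi(x,y,u)\quad\text{for all }u\in K.$$

It is of one of these classes *on a set $R\subset K$* if the corresponding requirement holds for all test nets with $x_\alpha\in R$, whatever their weak limit. Passing to subnets shows that (SPM) implies (GPM).

REMARK 2.1. These are scalar, localized forms of the classes of Chiang et al. (2004). We ask for no uniformity in $u$, and we give the tolerance in (GPM) the sign which agrees with Browder's definition. The convergent subnet in (SPM) is obtained by those authors from a hypothesis on $T$.

If $Y=\{0\}$, we write $f(x,u)$. Weak and strong solutions then coincide, and both classes reduce to Brézis pseudomonotonicity. In a separable Hilbert space, operators $A_1,\dots,A_m:K\to X$ define the problem $\mathrm{VVI}(A_1,\dots,A_m)$, in which $C=\mathbb R^m_+$ and $f_i(x,u)=\langle A_ix,u-x\rangle$. An operator $A$ is *of class $(S)_+$ at $x$* if
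$$x^k\rightharpoonup x,\quad\limsup_k\langle Ax^k,x^k-x\rangle\le0\quad\Longrightarrow\quad x^k\to x .$$
Here $K$ is weakly metrizable, so the same implication holds for nets. Hence, for continuous $A$, this property implies that $\langle Ax,u-x\rangle$ is of class (SPM) at that point.

The first lemma is a known coincidence principle (cf. Ha, 1980; Shioji, 1991).

LEMMA 2.1. *Let $P$ be a polytope and $W$ a Hausdorff topological vector space. Let $\Phi:P\to2^W$ be upper semicontinuous with nonempty compact convex values and graph $\Gamma$. For every continuous $h:\Gamma\to P$ there is $(x,\eta)\in\Gamma$ with $h(x,\eta)=x$.*

*Proof.* Since $\Gamma$ is compact and $P\times W$ is completely regular, $h$ extends to a continuous map $P\times W\to P$. Take triangulations of $P$ with mesh tending to zero. On the $k$-th one, select a value of $\Phi$ at each vertex and interpolate affinely to obtain $s_k:P\to W$. Brouwer's theorem gives $x_k=h(x_k,s_k(x_k))$.

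We have $s_k(x_k)=\sum_{i=0}^{\dim P}t_{k,i}\eta_{k,i}$, a convex combination in which $(v_{k,i},\eta_{k,i})\in\Gamma$ and $v_{k,i}-x_k\to0$. Along a subnet all these data converge. Thus $x_k\to x$ and $s_k(x_k)\to\eta\in\Phi(x)$, and $h(x,\eta)=x$. □

LEMMA 2.2. *Let $\Gamma$ be a normal space, and let $g:\Gamma\times K\to\mathbb R$ be upper semicontinuous in its first variable and convex in its second. Let $\Gamma_0\subset\Gamma$ be closed and $E\subset K$ be finite and nonempty, with $\min_{u\in E}g(\cdot,u)<0$ on $\Gamma_0$. Then there is a continuous $\sigma:\Gamma\to\operatorname{co}(E)$ with $g(\pi,\sigma(\pi))<0$ for all $\pi\in\Gamma_0$.*

*Proof.* Take a partition of unity $\psi_0,(\psi_u)_{u\in E}$ subordinate to the open sets $\Gamma\setminus\Gamma_0$ and $\{g(\cdot,u)<0\}$. Put $\sigma=\psi_0u_0+\sum_u\psi_uu$ with any $u_0\in E$, and use convexity. □

A *ray* is a closed subset of $K$ homeomorphic to $[0,\infty)$.

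LEMMA 2.3. (i) *Let $\gamma:[0,\infty)\to K$ be continuous, and suppose that $\gamma(t_n)$ converges for no sequence $t_n\to\infty$. Then the image of $\gamma$ contains a ray.*

(ii) *Let $\gamma$ be a homeomorphism of $[0,\infty)$ onto a ray $L$, and let $R_1,R_2,\dots$ be closed sets with every $L\cap R_j$ compact. Then there is a continuous $\tau:K\to[0,\infty)$ which is bounded on each $R_j$, satisfies $\tau(\gamma(t))=t$, and satisfies*
$$\tau(x)>k\ \Longrightarrow\ \operatorname{dist}\big(x,\gamma([k,\infty))\big)<\tfrac1{k+1}\qquad(k=0,1,\dots).\tag{1}$$
*In particular, $F(x)=\gamma(\tau(x)+1)$ has no fixed point, and each $F(R_j)$ is relatively compact.*

*Proof.* (i) The map $\gamma$ is proper, so its image is closed and locally compact. The one-point compactification of the image is a Hausdorff continuous image of $[0,\infty]$, and hence is arcwise connected. Take an arc ending at the added point, and delete that point.

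(ii) Put $L_k=\gamma([k,\infty))$. Let $Z_k$ be the union of $\{x:\operatorname{dist}(x,L_k)\ge1/(k+1)\}$ and of those $R_j$, $j\le k$, which miss $L_k$. It is closed and misses $L_k$. By Tietze's theorem there is a continuous $\theta_k:K\to[0,1]$ which vanishes on $Z_k$ and has $\theta_k(\gamma(t))=[t-k]_0^1$.

The closed sets $L_k$ decrease to the empty set. Hence every point has a neighborhood which lies in $Z_k$ for all large $k$. Each $R_j$ also lies in $Z_k$ for all large $k$. So $\tau=\sum_{k\ge0}\theta_k$ is continuous and bounded on each $R_j$, and $\tau(\gamma(t))=t$. If $\tau(x)>k$, then $\theta_l(x)>0$ for some $l\ge k$, which gives (1). Finally, $F(x)=x$ would imply $\tau(x)=\tau(x)+1$. □

LEMMA 2.4. *Let $Q$ be the closed ball of radius $\rho$ about $0$ in a Hilbert space. Let $\gamma$ parametrize a ray on its boundary sphere, with $\gamma(t)\rightharpoonup0$, and let $\tau$ be as in Lemma 2.3. Let $v^k\rightharpoonup v$ in $Q$ and $0\le t_k\le\tau(v^k)$, and put*
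$$b^k=\langle v^k-\gamma(t_k+1),\,v^k-v\rangle .$$

(i) *If $(t_k)$ is bounded, then $b^k-\|v^k-v\|^2\to0$.*

(ii) *If $t_k\to\infty$, then $\|v^k-\gamma(s_k)\|\to0$ for some $s_k\to\infty$. Moreover, $v=0$, $\|v^k\|\to\rho$ and $\liminf b^k\ge0$.*

*Proof.* In case (i), the points $\gamma(t_k+1)$ lie in a compact set. In case (ii), use (1) and then $b^k\ge\|v^k\|^2-\rho\|v^k\|$. □

## 3. Existence Results

A sequence $R_1,R_2,\dots$ of closed subsets of $K$ *traps rays* if every ray has a noncompact intersection with at least one $R_j$.

THEOREM 3.1. *Assume (A1)–(A3). Let $R_1,R_2,\dots$ be closed subsets of $K$ which trap rays, and let $\lambda_1,\lambda_2,\dots$ be weights.*

(i) *If $\lambda_jf$ is of class (SPM) on $R_j$ for every $j$, then (GVEP) has a strong solution.*

(ii) *If $\lambda_jf$ is of class (GPM) on $R_j$ for every $j$, then (GVEP) has a weak solution.*

THEOREM 3.2. *Let $R_1,R_2,\dots$ be closed subsets of $K$ which do not trap rays. Then, for every ordering cone $C$, there is a bounded continuous $f:K\times K\to\mathcal Z$ satisfying (A1)–(A3) with $Y=\{0\}$ such that*

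(i) *$\lambda f$ is of class (SPM) on $R_j$ for every weight $\lambda$ and every $j$, and*

(ii) *(GVEP) has no solution.*

REMARK 3.1. Every finite closed cover of $K$ traps rays. By weak compactness, Theorem 3.1 therefore applies if each point has a weak neighborhood on which some scalarization is of the required class. The case $R_1=K$ is the classical existence theorem for one pseudomonotone scalarization. Our theorem does not formally contain those of Chiang et al. (2004), who allow general topological vector spaces, coercivity in place of compactness and, in some results, weaker convexity.

We first pass to the limit when the weights vary.

LEMMA 3.1. *Assume (A1)–(A3), and put $f_j=\lambda_jf$ for weights $\lambda_1,\dots,\lambda_m$. Let $(x_\alpha,y_\alpha,p_\alpha)$ be a net in $G\times\Delta_m$ with $x_\alpha\rightharpoonup x$ and $p_\alpha\to p$. Suppose that, for each $u\in K$, eventually $\sum_jp_{\alpha,j}f_j(x_\alpha,y_\alpha,u)\ge0$. Then $x$ is a strong solution in each of the following cases:*

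(a) *$\sum_jp_jf_j$ is of class (SPM) at $x$;*

(b) *whenever $p_j>0$, the function $f_j$ is of class (SPM) on a set which eventually contains $x_\alpha$.*

*With (GPM) in place of (SPM), $x$ is a weak solution.*

*Proof.* Pass to a universal subnet. By (A3), the limits $\phi_j(u)=\lim f_j(x_\alpha,y_\alpha,u)$ exist in $[-\infty,\infty)$. Let $J=\{j:p_j>0\}$. For $j\notin J$ we have $\limsup p_{\alpha,j}f_j(x_\alpha,y_\alpha,u)\le0$. Hence $\phi_j(u)$ is finite for $j\in J$, and
$$\sum_{j\in J}p_j\phi_j(u)\ge0\qquad(u\in K).\tag{2}$$

In case (a), (2) with $u=x$ shows that we have a test net. The definition and (2) give $\sum_jp_jf_j(x,y,u)\ge0$ for some $y\in T(x)$, and $y$ is independent of $u$ under (SPM). As $\sum_jp_j\lambda_j$ is a weight, the claim follows.

In case (b), let $j\in J$. If $\phi_j(x)\ge0$, the definition with $u=x$ gives $\phi_j(x)\le0$. So $\phi_j(x)\le0$ for all $j\in J$, and (2) forces equality. Our net is therefore a test net for every $f_j$, $j\in J$.

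Under (GPM), we obtain $\phi_j(u)\le\max_{y\in T(x)}f_j(x,y,u)$. Under (SPM), the universal net $y_\alpha$ has a convergent subnet, so it converges to some $y\in T(x)$. Then $\phi_j(u)\le f_j(x,y,u)$ for all $j\in J$ and all $u$. For each $u$, (2) provides $j\in J$ with $\phi_j(u)\ge0$, which finishes the proof. □

*Proof of Theorem 3.1.* Suppose that there is no solution of the asserted kind. In both cases there is then no strong solution. We shall construct a ray which is not trapped.

For a finitely supported probability vector $p\in\mathbb R^{\mathbb N}$ and $(x,y)\in G$, put
$$g(x,y,p,u)=\sum_jp_j\lambda_jf(x,y,u).$$
A finite set $E\subset K$ *rejects* a set of triples $(x,y,p)$ if $\min_{u\in E}g(x,y,p,u)<0$ for each of them. It rejects $N\subset K$ if it rejects all triples with $x\in N$.

*Step 1: rejecting the sets $R_j$.* Let $\Pi_k$ consist of the triples such that $p$ is supported in $\{1,\dots,k\}$, and $x\in R_j$ whenever $p_j>0$. Some finite set rejects $\Pi_k$. Otherwise, for each nonempty finite $E$, choose a triple in $\Pi_k$ with $g\ge0$ on $E$. This net has a subnet with $x_\alpha\rightharpoonup x$ and $p_\alpha\to p$, and Lemma 3.1(b) yields a solution.

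*Step 2: a separable reduction.* Let $x\in K$. For each $y\in T(x)$ there is $u$ with $f(x,y,u)\in-\operatorname{Int}C$. By (A3) and the compactness of $T(x)$, finitely many points $u$ serve on a neighborhood of $\{x\}\times T(x)$ in $G$. By (A1), they reject a ball of $K$ about $x$.

By closing off in countably many stages, choose a countable set $A\subset K$ with these properties:

- it contains a rejecting set for each $\Pi_k$;
- it is closed under rational convex combinations;
- if a closed ball of $K$, with center in $A$ and positive rational radius, is rejected by some finite set, then it is rejected by a finite subset of $A$.

List these rejected balls as $Q_1,Q_2,\dots$. The set $K_0=\overline A$ is separable and convex. It is covered by the interiors of the $Q_j$, because a rejected ball about $x\in K_0$ contains a ball of the above form which has $x$ in its interior. Put
$$N_0=\emptyset,\qquad N_k=K_0\cap\bigcup_{j\le k}(R_j\cup Q_j).$$

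*Step 3: a homotopy with moving weights.* For $x\in K_0$ and $t\ge0$, let
$$\delta_j(x,t)=\min\{1,\operatorname{dist}(x,R_j)\}+\max\{0,j-t\},$$
where the distance to the empty set is infinite. Since $\delta_1\le2$, only indices $j\le t+2$ can minimize $\delta_j(x,t)$. Let $\Lambda(x,t)$ be the set of probability vectors supported on the minimizing indices. Then
$$\Phi(x,t)=T(x)\times\Lambda(x,t)$$
is upper semicontinuous, with nonempty compact convex values.

The graph $\Gamma$ of $\Phi$ is the image of a separable metric space under an upper semicontinuous compact-valued map. It is therefore Lindelöf and, being regular, normal. Each $g(\cdot,u)$ is upper semicontinuous on $\Gamma$.

Let $\Gamma_k$ be the closed subset of $\Gamma$ on which $k\le t\le k+1$ and $x\in N_k$. Consider a point of $\Gamma_k$ with $x\in R_j$ for some $j\le k$. Then $\delta_j(x,t)=0$, so every minimizing index $i$ satisfies $i\le t$ and $x\in R_i$. Thus $(x,y,p)\in\Pi_{k+1}$. At the other points of $\Gamma_k$ we have $x\in Q_1\cup\dots\cup Q_k$. Consequently, a finite subset of $A$ rejects $\Gamma_k$.

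Put $\Gamma_{-1}=\emptyset$. Lemma 2.2 gives continuous maps $\sigma_k$ from $\Gamma$ into polytopes in $K_0$ such that $g(\pi,\sigma_k(\pi))<0$ on $\Gamma_{k-1}\cup\Gamma_k$. Define a continuous map $H:\Gamma\to K_0$ by
$$H=(k+1-t)\sigma_k+(t-k)\sigma_{k+1}\qquad(k\le t\le k+1).$$
By convexity, $g(\pi,H(\pi))<0$ on each $\Gamma_k$. Let
$$S=\{(x,t):H(x,t,y,p)=x\text{ for some }(y,p)\in\Phi(x,t)\}.$$
Since $g(x,y,p,x)=0$ and the sets $N_k$ increase,
$$(x,t)\in S,\ t\ge k\quad\Longrightarrow\quad x\in U_k:=K_0\setminus N_k.\tag{3}$$
For $t\le n$, the values of $H$ lie in a polytope $P_n\subset K_0$. Hence $S\cap\{t\le n\}$ is a compact subset of $P_n\times[0,n]$.

*Step 4: the ray.* The components of $U_k$ are open in $K_0$ and path connected. Let $\mathcal V_k$ be the family of those which meet the compact set $\{x:(x,k)\in S\}$. This family is finite. Let $O_k$ be its union.

For each $k\ge1$, the set $\{(x,t)\in S:t<k\text{ or }x\in O_k\}$ is open in $S$. By (3), its complement is $\{(x,t)\in S:t>k,\ x\in U_k\setminus O_k\}$, which is also open. Locally, only finitely many $k$ impose a restriction. Therefore
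$$S'=\{(x,t)\in S:x\in O_k\text{ for all integers }1\le k\le t\}$$
is open and closed in $S$. It contains all points of $S$ with $t=0$.

We claim that $S'$ has a point with $t=n$ for each $n\ge1$. Choose a continuous $\theta$ on $P_n\times[0,n]$ which equals $1$ on $S'$ and $-1$ on $S\setminus S'$. Apply Lemma 2.1 to the map
$$(x,t,y,p)\longmapsto\big(H(x,t,y,p),\,[t+\theta(x,t)]_0^n\big).$$
We obtain $(x,t)\in S$ with $t=[t+\theta(x,t)]_0^n$. If $\theta(x,t)=-1$, then $t=0$ and $(x,t)\notin S'$, which is impossible. So $(x,t)\in S'$ and $t=n$.

The components containing this $x$ form a chain $V_1\supset\dots\supset V_n$ with $V_k\in\mathcal V_k$. König's lemma gives an infinite chain of this kind. Choose $x_k\in V_k$, and join $x_k$ to $x_{k+1}$ by a path in $V_k$. The resulting curve eventually leaves every $N_k$.

Each point of $K_0$ is interior, relative to $K_0$, to some $N_k$. So the curve satisfies the hypothesis of Lemma 2.3(i), and its image contains a ray. This ray meets each $R_j$ in a closed subset of a compact initial piece of the curve. That contradicts the trapping hypothesis. □

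*Proof of Theorem 3.2.* Take a ray which meets each $R_j$ in a compact set, and let $F$ be given by Lemma 2.3(ii). The closed linear span of $K$ is weakly compactly generated, so it has an equivalent locally uniformly convex norm $|\cdot|$ (Troyanski, 1971). For such a norm, $z_\alpha\rightharpoonup z$ and $\limsup|z_\alpha|\le|z|$ imply $z_\alpha\to z$. Fix $w\in\operatorname{Int}C$ and set
$$f(x,u)=\big(|u-F(x)|-|x-F(x)|\big)\,w .$$
This function is bounded and continuous, and satisfies (A1)–(A3). Since $f(x,F(x))\in-\operatorname{Int}C$ for all $x$, there is no solution.

Let $x_\alpha\in R_j$ be a test net at $x$ for $\lambda f$. Pass to a subnet with $F(x_\alpha)\to v$. Then $\limsup|x_\alpha-v|\le|x-v|$, so $x_\alpha\to x$. Continuity gives the inequality required in (SPM). □

## 4. Weights Depending on the Point

A scalar function is pseudomonotone on $K$ as soon as it is so at each point. One might therefore expect it to be enough that each point has its own pseudomonotone scalarization. We now show that this depends on how the weights vary. In this section, $\mathcal Z=\mathbb R^m$ and $C=\mathbb R^m_+$.

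THEOREM 4.1. *Assume (A1)–(A3). Let $\ell:K\to[0,1]$ be weakly continuous, and let $\omega:[0,1]\to\Delta_m$ have a connected graph. Suppose that, for each $x\in K$, the function $\omega(\ell(x))\cdot f$ is of class (SPM) at $x$. Then (GVEP) has a strong solution. With (GPM) in place of (SPM), it has a weak solution.*

THEOREM 4.2. *Let $\omega:[0,1]\to\Delta_m$ be of Baire class one, with a disconnected graph. Then there exist a closed bounded convex set $K$ in a separable Hilbert space $X$, a continuous linear functional $\ell$ with $\ell(K)=[0,1]$, and bounded continuous operators $A_1,\dots,A_m:K\to X$ such that*

(i) *for each $x\in K$, the operator $\sum_i\omega_i(\ell(x))A_i$ is of class $(S)_+$ at $x$, and*

(ii) *$\mathrm{VVI}(A_1,\dots,A_m)$ has no solution.*

A real function of Baire class one on an interval has a connected graph if and only if it has the Darboux, or intermediate value, property (Kuratowski and Sierpiński, 1922). The two theorems therefore give the following.

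COROLLARY 4.1. *Let $m=2$, and let $\omega=(\omega_1,1-\omega_1)$ be of Baire class one. The pointwise (SPM) hypothesis of Theorem 4.1 guarantees a solution for all $K$, $\ell$, $T$ and $f$ satisfying (A1)–(A3) if and only if $\omega_1$ has the Darboux property.*

REMARK 4.1. Any derivative with values in $[0,1]$ is an admissible $\omega_1$, even if it is discontinuous. On the other hand, a problem with two criteria can be unsolvable although $A_1$ is of class $(S)_+$ at every point with $\ell<1/2$, and $A_2$ is so at every point with $\ell\ge1/2$. If $A_1$ has the property on the level set $\ell=1/2$ as well, Theorem 3.1 restores existence.

*Proof of Theorem 4.1.* For a nonempty finite $E\subset K$, let
$$M_E=\{(x,y,p)\in G\times\Delta_m:p\cdot f(x,y,u)\ge0\text{ for all }u\in E\}.$$
Let $\Omega_E$ be the closure of $\{(\ell(x),p):(x,y,p)\in M_E\}$ in $[0,1]\times\Delta_m$, and put $\Omega=\bigcap_E\Omega_E$.

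We claim that $\Omega$ meets every path $s\mapsto(\xi(s),p(s))$, $0\le s\le1$, in $[0,1]\times\Delta_m$ with $\xi(0)=0$ and $\xi(1)=1$. The compact sets $\Omega_E$ decrease as $E$ grows, so it is enough to treat one $\Omega_E$.

Suppose that $\Omega_E$ misses the path. Let $\Gamma$ be the graph of $(x,s)\mapsto T(x)$ on $\operatorname{co}(E)\times[0,1]$, and let $\Gamma_0$ be its closed subset on which $\ell(x)=\xi(s)$. On $\Gamma_0$ we have $\min_{u\in E}p(s)\cdot f(x,y,u)<0$. Lemma 2.2 gives a continuous $\sigma:\Gamma\to\operatorname{co}(E)$ with $p(s)\cdot f(x,y,\sigma(x,s,y))<0$ on $\Gamma_0$. By Lemma 2.1, some $(x,s,y)\in\Gamma$ satisfies
$$x=\sigma(x,s,y),\qquad s=[s+\ell(x)-\xi(s)]_0^1 .$$
The second equation implies $\ell(x)=\xi(s)$, also when $s$ is $0$ or $1$. Hence $p(s)\cdot f(x,y,x)<0$, contrary to (A2). The claim follows.

If the graph of $\omega$ missed $\Omega$, it would lie in one component of the relatively open set $([0,1]\times\Delta_m)\setminus\Omega$. That component is path connected and contains $(0,\omega(0))$ and $(1,\omega(1))$, which contradicts the claim. So $(\xi,\omega(\xi))\in\Omega$ for some $\xi$.

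There is consequently a net $(x_\alpha,y_\alpha,p_\alpha)$, eventually in each $M_E$, with $\ell(x_\alpha)\to\xi$ and $p_\alpha\to\omega(\xi)$. Along a subnet, $x_\alpha\rightharpoonup x$, and then $\ell(x)=\xi$. Lemma 3.1(a) completes the proof. □

*Proof of Theorem 4.2.* Split the graph of $\omega$ into nonempty separated sets $G^-$ and $G^+$. Label them so that $(a,\omega(a))\in G^-$ and $(b,\omega(b))\in G^+$ for some $a<b$. On $[0,1]\times\Delta_m$, put
$$d=\operatorname{dist}(\cdot,G^-)-\operatorname{dist}(\cdot,G^+),\qquad h(\xi,p)=[\xi-d(\xi,p)]_a^b .$$
The function $d$ is negative on $G^-$ and positive on $G^+$. At a point of $G^-$, the equation $h=\xi$ forces $\xi=b$. At a point of $G^+$, it forces $\xi=a$. Both are impossible, so
$$h(\xi,p)=\xi\quad\Longrightarrow\quad p\ne\omega(\xi).\tag{4}$$

Each set $\{(\xi,p):\omega_i(\xi)>p_i\}$ is an $F_\sigma$, because $\omega$ is of Baire class one. Together these sets cover $\{(\xi,p):p\ne\omega(\xi)\}$. We can therefore cover the latter set by nonempty closed sets $F_1,F_2,\dots$, with indices $i(n)$ such that
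$$\omega_{i(n)}(\xi)>p_{i(n)}\quad\text{on }F_n.\tag{5}$$

Let $Q$ be the unit ball of $\ell^2$. Let $\gamma$ run along the quarter circles joining successive unit coordinate vectors, and take $\tau$ as in Lemma 2.4. Let $X$ be the Hilbert space of all $x=(\xi,p,v_1,v_2,\dots)$, with $\xi\in\mathbb R$, $p\in\mathbb R^m$ and $v_n\in\ell^2$, for which
$$\|x\|^2=\xi^2+\|p\|^2+\sum_n2^{-n}\|v_n\|^2<\infty .$$
Put $K=[0,1]\times\Delta_m\times Q^{\mathbb N}$ and $\ell(x)=\xi$. With $1/0=\infty$, define the continuous maps
$$t_n(x)=\min\Big\{\tau(v_n),\frac1{\operatorname{dist}((\xi,p),F_n)}\Big\},\qquad V_n(x)=\gamma(t_n(x)+1).$$
Writing $\mathbf e_i$ for the vertices of $\Delta_m$, set
$$A_ix=\Big(\xi-h(\xi,p),\ \ p-\mathbf e_i,\ \ \big(v_n-V_n(x)+\tfrac12(\mathbf e_i-p)_{i(n)}\,v_n\big)_{n\ge1}\Big).$$
These operators are bounded, and they are continuous by dominated convergence.

To prove (i), let $x^k\rightharpoonup x$ with $\|x^k-x\|$ bounded away from zero. By a diagonal argument, assume that for every $n$ the limits
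$$a_n=\lim_k\|v_n^k-v_n\|^2,\qquad b_n=\lim_k\langle v_n^k-V_n(x^k),v_n^k-v_n\rangle$$
exist, and that $t_n(x^k)$ converges in $[0,\infty]$. Since $\xi^k\to\xi$ and $p^k\to p$, some $a_n$ is positive, and
$$\lim_k\Big\langle\sum_i\omega_i(\xi)A_ix^k,\,x^k-x\Big\rangle=\sum_n2^{-n}\Big(b_n+\tfrac12\big(\omega_{i(n)}(\xi)-p_{i(n)}\big)a_n\Big).\tag{6}$$

If $t_n(x^k)$ stays bounded, Lemma 2.4(i) gives $b_n=a_n$. The $n$-th bracket in (6) is then at least $a_n/2$. If $t_n(x^k)\to\infty$, then $(\xi,p)\in F_n$, and Lemma 2.4(ii) gives $a_n=1$ and $b_n\ge0$. The bracket is then positive by (5). Thus the limit in (6) is positive, which proves (i).

To prove (ii), suppose that $x$ is a solution. Separate the convex set $\{(\langle A_ix,u-x\rangle)_i:u\in K\}$ from the open negative orthant. This gives $\mu\in\Delta_m$ with
$$\Big\langle\sum_i\mu_iA_ix,\,u-x\Big\rangle\ge0\qquad(u\in K).$$
We test with points $u$ which differ from $x$ in one block. Replacing $p$ by $\mu$ gives $p=\mu$. Replacing $\xi$ by $h(\xi,p)$ gives $\xi=h(\xi,p)$. By (4), $(\xi,p)\in F_n$ for some $n$, so that $t_n(x)=\tau(v_n)$.

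Since $p=\mu$, the $n$-th block of $\sum_i\mu_iA_ix$ is $v_n-V_n(x)$. Replacing $v_n$ by $V_n(x)$ gives $v_n=\gamma(\tau(v_n)+1)$. This contradicts Lemma 2.3(ii). □

## 5. A Class of Lattice Problems

Let $X=(\ell^2)^m$. Write $x=(x^1,\dots,x^m)$ with $x^i=(x^i_n)_{n\ge1}$, and let $K$ be the closed ball of radius $\rho>0$ about $0$. Let $A_ix$ have $i$-th block
$$\big(x^i_n-(x^i_n)^3\big)_{n\ge1},$$
and let its other blocks be zero. This is the focusing cubic nonlinearity for the $i$-th of $m$ fields on a lattice. Compactness is lost when a coordinate of modulus greater than one moves off to infinity.

THEOREM 5.1. *If $\rho^2\le m+1$, then $\mathrm{VVI}(A_1+B_1,\dots,A_m+B_m)$ has a solution for all bounded continuous Brézis pseudomonotone operators $B_1,\dots,B_m:K\to X$. If $\rho^2>m+1$, then it has no solution for some bounded continuous $B_1,\dots,B_m$ of class $(S)_+$ at every point.*

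*Proof.* Let $\rho^2\le m+1$. For $1\le i\le m$ and $k\ge0$, consider the weakly closed sets
$$R_{i,k}=\{x\in K:|x^i_n|\le1\text{ for all }n>k\}.$$
The operator $A_i$ is weakly continuous on $K$. The series $\langle A_ix,x\rangle=\sum_n\big((x^i_n)^2-(x^i_n)^4\big)$ has weakly continuous terms, and on $R_{i,k}$ these are nonnegative for $n>k$. Hence $x\mapsto\langle A_ix,u-x\rangle$ is weakly upper semicontinuous on $R_{i,k}$.

It follows that a test net in $R_{i,k}$ for $A_i+B_i$ is a test net for $B_i$. Adding the two limit inequalities shows that the $i$-th criterion is of class (SPM) on $R_{i,k}$.

By Theorem 3.1, it remains to show that the sets $R_{i,k}$ trap rays. Suppose that a parametrized ray $\gamma$ eventually leaves each of them. For $t\ge t_0$, say, every block of $\gamma(t)$ has a coordinate of modulus greater than one. Since $\rho^2\le m+1$, there are at most $m$ such coordinates, so each block has exactly one.

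The relatively open sets $\{t\ge t_0:|\gamma^1_n(t)|>1\}$, $n\ge1$, therefore partition $[t_0,\infty)$. One of them is the whole interval. For that $n$, we have $\gamma(t)\in R_{1,n}$ for all $t\ge t_0$, a contradiction.

Now let $c=\rho^2/(m+1)>1$, and let $e_n$ be the unit coordinate vectors of $\ell^2$. We describe a curve on the sphere of radius $\rho$. At the start of its $n$-th stage, the first block is $\sqrt{2c}\,e_n$ and the others are $\sqrt c\,e_n$. For $i=1,\dots,m$ in turn, make two moves.

1. Rotate block $i$ along a quarter circle from $\sqrt{2c}\,e_n$ to $\sqrt{2c}\,e_{n+1}$.
2. Keeping all directions fixed, transfer the amount $c$ of squared norm continuously from block $i$ to the cyclically next block. This move is omitted if $m=1$.

The curve tends weakly to zero. By Lemma 2.3(i) its image contains a ray, with a parametrization $\gamma$ satisfying $\gamma(t)\rightharpoonup0$. Each block $v$ of a point of the curve has either one nonzero coordinate and $\|v\|^2\ge c$, or two nonzero coordinates and $\|v\|^2=2c$. In both cases $\sum_nv_n^4\ge c\|v\|^2$. Thus
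$$\langle A_i\gamma(t),\gamma(t)\rangle\le-c(c-1)\qquad\text{for all }i\text{ and }t.\tag{7}$$

Take $\tau$ and $F$ from Lemma 2.3(ii), and put $B_i=2(I-F)-A_i$. These operators are bounded and continuous. Every $A_i+B_i$ equals $2(I-F)$, so $u=F(x)$ shows that no $x$ is a solution.

To check the $(S)_+$ property, let $x_k\rightharpoonup x$ with $\|x_k-x\|^2\to a>0$. After passing to a subsequence, either $\tau(x_k)$ is bounded or it tends to infinity. In the first case, use Lemma 2.4(i) and the inequality $\langle A_ix_k-A_ix,x_k-x\rangle\le\|x_k-x\|^2$ to obtain
$$\liminf\langle B_ix_k,x_k-x\rangle\ge2a-a>0 .$$
In the second case, $x=0$. Lemma 2.4(ii), (7) and the Lipschitz continuity of $A_i$ on $K$ give
$$\liminf\langle B_ix_k,x_k\rangle\ge c(c-1)>0 .$$
So $B_i$ is of class $(S)_+$ at every point. □

REMARK 5.1. For $\rho>1$, the closedness condition (v) in Theorem 3.1 of Chiang et al. (2004), taken in the weak topology, fails already for constant perturbations. Let $B_i\equiv-b$, where $b\in K$ and $0<\|b\|^2<\rho^4-\rho^2$. Let $x_n$ have first block $\rho e_n$ and other blocks zero. Then $x_n\rightharpoonup0$, and for large $n$ we have $f_1(x_n,u)>0$ on the whole segment $[0,b]$. Nevertheless, $f_i(0,b)<0$ for every $i$. Placing $\rho e_n$ in a block of positive weight shows also that no scalarization of this problem is pseudomonotone.

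REMARK 5.2. No weight fixed in advance can give Theorem 5.1 beyond $\rho^2=2$. Let $\rho^2>2$ and $\mu\in\Delta_m$, and choose $i$ with $\mu_i>0$. Place the curve constructed for one criterion in block $i$, and let every $B_j$ equal $2(I-F)-\sum_l\mu_lA_l$. The last part of the proof shows that these operators are of class $(S)_+$. The scalarized operator $\sum_j\mu_j(A_j+B_j)$ is $2(I-F)$, whose variational inequality has no solution. The vector problem remains solvable up to $\rho^2=m+1$.
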